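# A Converse of the Generalized Extrapolation Principle and Dimension-Free Tests for Convergence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $T$ be a complex matrix of order $n$, let $\Omega$ be a real diagonal matrix, and let $T_\Omega=I-\Omega+\Omega T$. This paper proves lower bounds for the spectral radius of $T_\Omega$ whose constants depend neither on $n$ nor on $T$. On any box of parameters, the largest spectral radius is at most $11$ times its largest value at the vertices and edge midpoints. It is also at most $e^{25/\log m}$ times its largest value on the uniform grid with $m+1$ values per parameter, where $4$ divides $m$. With the vertices alone, the factor is about $2n/\pi$ for suitable boxes. The hypothesis $\rho(|T|)<1$ of Wang's generalized extrapolation principle can be weakened to $\mu(T)<1$, where $\mu$ is the structured singular value, and we show that, up to an absolute constant, it can be weakened no further. Convergence for all $0<\Omega\leqslant I$ forces $\mu(T)\leqslant5$, and convergence for all $\Omega$ with diagonal entries in $\{\frac12,\frac34,1\}$ forces $\mu(T)<89$. Any fixed set of parameters in $0<\Omega\leqslant I$ that forces such a bound has size exponential in $n$.

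## 1. INTRODUCTION

In [1] Hadjidimos and Yeyios proved the extrapolation theorem: if $\rho(T)<1$, then $(1-\omega)I+\omega T$ is convergent for $0<\omega<2/[1+\rho(T)]$. In [2] Wang gave every unknown its own parameter. The resulting iteration matrix

$$T_\Omega=I-\Omega+\Omega T,\qquad \Omega=\operatorname{diag}(\omega_1,\dots,\omega_n),$$

covers the generalized Jacobi (GJ) method of [3]. By Wang's generalized extrapolation principle [2, Theorem 2.1], $T_\Omega$ is convergent if

$$\rho(|T|)<1\quad\text{and}\quad 0<\Omega<\frac{2}{1+\rho(|T|)}I. \tag{1.1}$$

Example 2.1 of [2] shows that $\rho(T)$ cannot take the place of $\rho(|T|)$ here. The converses in [2] concern majorants, nonnegative matrices, or whole classes of equimodular matrices, and later work such as [4] remains with H-matrices. We ask how far (1.1) can be weakened for an individual matrix $T$.

This leads to the problem of bounding the maximum of $\rho(T_\Omega)$ over a box of parameters, a problem of a kind familiar in robust stability. For a polytope of polynomials, stability is decided on the edges [5]. For families of matrices the edges do not suffice [6], and a general polytope of real matrices of order $n\geqslant3$ requires faces of dimension $2n-4$ [7]. The mapping theorem [8] compares our box with its vertices, but loses a factor of about $2n/\pi$. The dimension-free discretization inequalities of [9] apply to polynomials whose degree in each variable is less than the number of grid values, whereas the spectral radius involves the traces of all powers. We know of no earlier comparison between a box and a finite grid in which both the constant and the number of values per parameter are independent of $n$.

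In Section 2 we prove two such comparisons, which are our main results. Three values per parameter give the constant $11$ (Theorem 2.1), and finer grids give constants tending to one (Theorem 2.2). Both hold for every affine family of matrices in which each parameter enters through a matrix of rank at most one. For general boxes, two values give no absolute constant. In Section 3 we deduce that the generalized extrapolation principle is governed, up to an absolute constant, by the structured singular value. We then bound the size of a test set from below, and we close with equivalent conditions for the GJ method. The GAOR method with $\gamma\neq0$, also studied in [2], is not treated.

**NOTATION.** A matrix is *convergent* if its spectral radius $\rho$ is less than one. Inequalities between diagonal matrices refer to their diagonal entries. We put

$$\mu(T)=\max\{\rho(ZT): Z=\operatorname{diag}(z_1,\dots,z_n),\ z_i\in\mathbb C,\ |z_i|\leqslant1\}.$$

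This is Doyle's structured singular value for scalar complex blocks [10]; see also [11]. Clearly $\rho(T)\leqslant\mu(T)\leqslant\min\{\rho(|T|),\|T\|_2\}$.

A polynomial is *multiaffine* if its degree in each variable is at most one. Every function on $\{-1,1\}^d$ agrees there with exactly one multiaffine polynomial, its *interpolant*. We write $\partial_j=\partial/\partial z_j$, and $e_j$ for the $j$th unit vector.

The open unit disc is $\mathbb D$. For $a,b\in\mathbb D$ we put $k(a,b)=|a-b|/|1-a\bar b|$. By the Schwarz–Pick lemma, holomorphic maps of $\mathbb D$ into itself do not increase $k$. For $0<\eta<\pi/2$, an open set $U\subset\mathbb C$ containing $[-1,1]$ is called *$\eta$-admissible* if $k(v(1),v(-1))\leqslant\cos\eta$ for every holomorphic $v:U\to\mathbb D$.

We use the following sharp form of a classical result.

**LANDAU'S THEOREM** [12, 13]. *If $f$ is holomorphic in $\mathbb D$ and omits the values $0$ and $1$, then*

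$$|f'(0)|\leqslant2|f(0)|\big(\big|\log|f(0)|\big|+L\big),\qquad L=\frac{\Gamma(1/4)^4}{4\pi^2}<4.4 .$$

Our other tool is proved in the Appendix. Its proof eliminates the variables one at a time while controlling angles, an idea familiar from Barvinok's work on partition functions [14]. The point here is that nothing is lost at any step.

**BASIC LEMMA.** *Let $U$ be $\eta$-admissible. Let $F$ be holomorphic and without zeros on $U^d$, with $|\partial_jF/F|<\eta$ on $U^d$ for every $j$. Then the interpolant of the values of $F$ on $\{-1,1\}^d$ has no zero in $[-1,1]^d$.*

## 2. GENERALIZED EXTRAPOLATION ON A BOX OF PARAMETERS

In this section

$$H(x)=H_0+\sum_{j=1}^dx_jH_j,\qquad \operatorname{rank}H_j\leqslant1\quad(1\leqslant j\leqslant d), \tag{2.1}$$

is a family of complex $n\times n$ matrices, and

$$P(t,x)=\det\big(I-tH(x)\big).$$

The rank condition makes $P$ multiaffine in $x$. We have $P(0,x)=1$, and $\rho(H(x))\leqslant1$ iff $P(\cdot,x)$ has no zero in $\mathbb D$. All logarithms of functions of $t$ below are the branches vanishing at $t=0$.

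A *box of parameters* is given by $\omega_i=c_i+\delta_ix_i$, $-1\leqslant x_i\leqslant1$, where $c_i$ is real and $\delta_i\geqslant0$. On such a box $T_\Omega$ has the form (2.1), with

$$d=n,\qquad H_j=\delta_je_je_j^T(T-I). \tag{2.2}$$

**DEFINITION 2.1.** Let $Q=[-1,1]^d$ and $V=\{-1,1\}^d$. Let $V^*$ consist of $V$ and the midpoints of the edges of $Q$, and let

$$G_m=\{-1+2l/m: l=0,1,\dots,m\}^d.$$

For each of these sets $X$, write $\rho_X=\max_{x\in X}\rho(H(x))$.

The first lemma shows what a third point on an edge contributes.

**LEMMA 2.1.** *Let $p_+$ and $p_-$ be polynomials with $p_\pm(0)=1$, and suppose that $p_+$, $p_-$, and $p_++p_-$ have no zeros in $\mathbb D$. Then $u=\log(p_+/p_-)$ satisfies*

$$|u(t)|\leqslant\frac{2L|t|}{1-|t|},\qquad t\in\mathbb D. \tag{2.3}$$

*Proof.* The function $f=-e^u$ omits $0$ and $1$. Applying Landau's theorem to $\tau\mapsto f\big((\tau+t)/(1+\bar t\tau)\big)$, we obtain

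$$(1-|t|^2)\,|u'(t)|\leqslant2\big(|u(t)|+L\big).$$

Fix $\theta$ and put $y(r)=L+\int_0^r|u'(\tau e^{i\theta})|\,d\tau$. Then $y'\leqslant2y/(1-r^2)$, so $y(r)\leqslant L(1+r)/(1-r)$. Since $|u(re^{i\theta})|\leqslant y(r)-L$, this gives (2.3). ∎

**DEFINITION 2.2.** For $q>1$ let

$$E_q=\{qa+q^{-1}\bar a: a\in\mathbb C,\ |a|<\tfrac12\}.$$

This is the interior of the ellipse with foci $\pm1$ and semiaxes $(q\pm q^{-1})/2$.

**LEMMA 2.2.** *The set $E_q$ is $\eta$-admissible in each of the following cases:*

(i) $q=\cot(\pi/16)$ *and* $\eta=\pi/4$;

(ii) $q=e^\varepsilon$ *and* $\eta=e^{-\pi^2/(4\varepsilon)}$, *where* $\varepsilon>0$.

*Proof.* Let $v:E_q\to\mathbb D$ be holomorphic.

In case (i), $E_q$ contains the disc $|z|<R$, where $R=(q-q^{-1})/2=\cot(\pi/8)$. Therefore

$$k(v(1),v(-1))\leqslant k(R^{-1},-R^{-1})=\frac{2R}{R^2+1}=\cos\frac\pi4 .$$

In case (ii), $v(\cos\theta)$ is holomorphic in the strip $|\operatorname{Im}\theta|<\varepsilon$, and $\tanh(\pi\theta/(4\varepsilon))$ maps this strip conformally onto $\mathbb D$. Comparing $\theta=0$ with $\theta=\pi$ and putting $y=\pi^2/(4\varepsilon)$, we get

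$$k(v(1),v(-1))\leqslant\tanh y\leqslant\sqrt{1-e^{-2y}}=\sqrt{1-\eta^2}\leqslant\cos\eta. \qquad ∎$$

The next lemma passes from the edges to the whole cube.

**LEMMA 2.3.** *Let $E_q$ be $\eta$-admissible, let $0<s<1$, and let $\rho_V\leqslant1$. Suppose that the endpoints $x^+,x^-$ of every edge of $Q$ satisfy*

$$\left|\log\frac{P(t,x^+)}{P(t,x^-)}\right|<2q\eta\qquad\text{for }|t|\leqslant s. \tag{2.4}$$

*Then $\rho_Q\leqslant q/s$.*

*Proof.* For $t\in\mathbb D$ and $z\in\mathbb C^d$, let

$$\Phi(t,z)=\sum_{x\in V}\ \prod_{l=1}^d\frac{1+x_lz_l}{2}\ \log P(t,x)$$

be the interpolant of $\log P(t,\cdot)$. For $x\in V$ we have

$$\log P(t,x)=-\sum_{r\geqslant1}\frac{t^r}{r}\operatorname{tr}H(x)^r.$$

The interpolant of $\operatorname{tr}H(z)^r$ is obtained by repeatedly replacing $z_l^2$ with $1$, so its total degree is at most $r$. Hence, for a fixed $j$,

$$\partial_j\Phi(t,z)=\sum_{r\geqslant1}t^r\varphi_r(z),\qquad \deg\varphi_r\leqslant r-1. \tag{2.5}$$

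The series converges uniformly on compact subsets of $\mathbb D\times\mathbb C^d$.

If $z\in Q$, then $2\partial_j\Phi(t,z)$ is a convex combination of the logarithms in (2.4), taken over the edges in direction $j$. Thus

$$|\partial_j\Phi(t,z)|<q\eta\qquad\text{for }z\in Q,\ |t|\leqslant s. \tag{2.6}$$

We now extend this estimate to complex $z$. Fix $|t|\leqslant s/q$ and $z\in E_q^d$, and write $z_l=qa_l+q^{-1}\bar a_l$ with $|a_l|<\frac12$. Put

$$\zeta_l(w)=\frac{a_l}{w}+\bar a_lw,\qquad \psi(w)=\sum_{r\geqslant1}(qt)^rw^{r-1}\varphi_r(\zeta(w)).$$

For $0<|w|\leqslant1$ the sum equals $w^{-1}\partial_j\Phi(qtw,\zeta(w))$. By (2.5), each term is a polynomial in $w$. The series converges uniformly on $|w|=1$, and hence on $|w|\leqslant1$, so $\psi$ obeys the maximum principle.

When $|w|=1$ we have $\zeta(w)\in Q$, and (2.6) gives $|\psi(w)|<q\eta$. At $w=1/q$ we have $\zeta(w)=z$ and $\psi(w)=q\,\partial_j\Phi(t,z)$. Consequently

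$$|\partial_j\Phi(t,z)|<\eta\qquad\text{for }z\in E_q^d,\ |t|\leqslant s/q.$$

For each such $t$ the Basic Lemma applies to $F=e^{\Phi(t,\cdot)}$. On $V$ this function agrees with the multiaffine polynomial $P(t,\cdot)$, which is therefore its interpolant. So $P(t,x)\neq0$ for $x\in Q$ and $|t|\leqslant s/q$, and the lemma follows. ∎

**THEOREM 2.1.** *For every family* (2.1),

$$\rho_Q\leqslant11\,\rho_{V^*}. \tag{2.7}$$

*Proof.* By homogeneity it suffices to show that $\rho_{V^*}\leqslant1$ implies $\rho_Q\leqslant11$. Take $q=\cot(\pi/16)<5.03$, $\eta=\pi/4$, and $s=q/11$.

On an edge with endpoints $x^\pm$ and midpoint $x^0$ we have

$$P(t,x^+)+P(t,x^-)=2P(t,x^0).$$

So Lemma 2.1 applies, and for $|t|\leqslant s$ the left side of (2.4) is at most

$$\frac{2Ls}{1-s}=2q\,\frac{L}{11-q}<2q\,\frac{4.4}{5.97}<2q\eta .$$

Lemmas 2.2(i) and 2.3 give $\rho_Q\leqslant q/s=11$. ∎

The midpoints cannot be left out of (2.7), even for the extrapolation of a real matrix with $0<\Omega\leqslant I$.

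**EXAMPLE 2.1.** Let $n\geqslant2$ and $0<\varepsilon<1$, and put

$$\chi_\pm(\lambda)=(\lambda\pm\varepsilon)^n,\qquad \omega_+=1,\qquad \omega_-=\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^n.$$

Let $\chi(\lambda;\omega)$ be affine in $\omega$ with $\chi(\lambda;\omega_\pm)=\chi_\pm(\lambda)$. Then $\chi(1;\omega)=(1+\varepsilon)^n\omega$, which vanishes at $\omega=0$. Hence

$$\chi(\lambda;\omega)=(\lambda-1)g(\lambda)+\omega h(\lambda),$$

where $g$ is monic of degree $n-1$ and $\deg h\leqslant n-1$.

Let $C$ be the companion matrix of $g$ with ones on the superdiagonal, so that $\operatorname{adj}(\lambda I-C)e_{n-1}=(1,\lambda,\dots,\lambda^{n-2})^T$. Choose $a\in\mathbb R$ and $b\in\mathbb R^{n-1}$ with $h(\lambda)=ag(\lambda)-\sum_lb_l\lambda^{l-1}$, and take

$$T=\begin{pmatrix}1-a&b^T\\ e_{n-1}&C\end{pmatrix},\qquad \Omega=\operatorname{diag}(\omega,1,\dots,1),\quad \omega_-\leqslant\omega\leqslant\omega_+.$$

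Then $\det(\lambda I-T_\Omega)=\chi(\lambda;\omega)$.

At both vertices $\rho(T_\Omega)=\varepsilon$. At the midpoint the eigenvalues solve $(\lambda+\varepsilon)^n=-(\lambda-\varepsilon)^n$, and one of them is $i\varepsilon\cot(\pi/2n)$. Thus

$$\rho_Q\geqslant\cot(\pi/2n)\,\rho_V .$$

By continuity the other sides of the box may be given small positive lengths, with an arbitrarily small change in the ratio.

**REMARK.** This example nearly attains the classical vertex bound $\rho_Q\leqslant\rho_V/\sin(\pi/2n)$. To see that bound, let $\rho_V\leqslant1$ and $|t|<\sin(\pi/2n)$. The vertex values of $P(t,\cdot)$ then have positive real part, and all other values on $Q$ are convex combinations of them, as in [8].

A finer grid brings the constant in (2.7) as close to one as we wish.

**THEOREM 2.2.** *Let $m$ be a positive multiple of $4$. For every family* (2.1),

$$\rho_Q\leqslant e^{25/\log m}\,\rho_{G_m}. \tag{2.8}$$

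*Proof.* Put $\varepsilon=12.5/\log m$. If $\varepsilon\geqslant1.2$, then $e^{2\varepsilon}>11$, and (2.8) follows from Theorem 2.1 because $V^*\subset G_m$.

So let $\varepsilon<1.2$. By homogeneity it suffices to show that $\rho_{G_m}\leqslant1$ implies $\rho_Q\leqslant e^{2\varepsilon}$. Take

$$q=e^\varepsilon,\qquad s=e^{-\varepsilon},\qquad \eta=e^{-\pi^2/(4\varepsilon)}<\tfrac12 .$$

Let $x$ and $x'=x+(2/m)e_j$ be neighboring points of $G_m$. Choose $\tau\in\{-1,1\}$ so that $y=x+\tau e_j\in Q$. Since $4$ divides $m$, both $y$ and $(x+y)/2$ belong to $G_m$. By Lemma 2.1,

$$\frac{P(t,y)}{P(t,x)}=e^{u(t)},\qquad |u(t)|\leqslant\frac{2L}{e^\varepsilon-1}<\frac{8.8}{\varepsilon}\quad\text{for }|t|\leqslant s.$$

Since $P$ is affine in its $j$th parameter,

$$\frac{P(t,x')}{P(t,x)}=1+w(t),\qquad w(t)=\frac{2\tau}{m}\big(e^{u(t)}-1\big).$$

Now $1/m=e^{-12.5/\varepsilon}$ and $2<e^{1.2/\varepsilon}$. Hence, for $|t|\leqslant s$,

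$$|w(t)|\leqslant2e^{-3.7/\varepsilon}<e^{-2.5/\varepsilon}<\eta,\qquad |\log(1+w(t))|\leqslant2|w(t)|<2q\eta .$$

After an affine change of each variable, the restriction of $H$ to one cell of the grid is again a family (2.1) on $Q$. We have just verified (2.4) for this family. By Lemmas 2.2(ii) and 2.3, its spectral radius is at most $q/s=e^{2\varepsilon}$. The cells cover $Q$, so the theorem is proved. ∎

**COROLLARY 2.2.1.** *Let $T$ be any complex matrix. Then $T_\Omega$ is convergent throughout a box of parameters if either of the following holds:*

(i) $\rho(T_\Omega)<1/11$ *at the vertices and edge midpoints of the box;*

(ii) $\rho(T_\Omega)<e^{-25/\log m}$ *on the grid that divides each side into $m$ equal parts, for some positive multiple $m$ of $4$.*

**REMARK.** Theorems 2.1 and 2.2 also apply to interval matrices, with one parameter for each entry. The rank condition cannot be dropped. Indeed, let $d=1$, and replace the ones of a cyclic permutation matrix of order $m+1$ by the numbers $x-\xi$, $\xi\in G_m$. The resulting family has $\rho_{G_m}=0<\rho_Q$. We do not know the best constant in (2.7) or the best rate in (2.8).

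Next we pass from real to complex parameters. The device is the classical one behind Chebyshev's inequality for leading coefficients in several variables (cf. [15]), a form of which was used in Lemma 2.3.

**THEOREM 2.3.** *For every family* (2.1) *and all complex $z_j$ with $|z_j|\leqslant1$,*

$$\rho\Big(\sum_{j=1}^dz_jH_j\Big)\leqslant2\rho_Q\leqslant22\rho_{V^*}. \tag{2.9}$$

*Proof.* Let

$$N(w)=wH_0+\tfrac12\sum_j(z_j+\bar z_jw^2)H_j.$$

For $|w|=1$ we have $N(w)=wH(x)$ with $x_j=\operatorname{Re}(z_j\bar w)\in[-1,1]$. By the maximum principle, $|\operatorname{tr}N(0)^r|\leqslant n\rho_Q^{\,r}$ for all $r\geqslant1$. Every matrix $N$ satisfies $\rho(N)=\limsup_r|\operatorname{tr}N^r|^{1/r}$, so $\rho(N(0))\leqslant\rho_Q$. This is the first inequality, and the second is Theorem 2.1. ∎

**EXAMPLE 2.2.** The constant $2$ in (2.9) is attained by an extrapolation. For $0<\varepsilon<1$ let

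$$T=\begin{pmatrix}0&-\varepsilon\\ \varepsilon&\varepsilon^2\end{pmatrix},\qquad \omega_1=1+\varepsilon^2+2\varepsilon x_1,\qquad\omega_2=1.$$

Then $T_\Omega$ has determinant $\varepsilon^2$ and trace $-2\varepsilon x_1$, so $\rho_Q=\varepsilon$. By (2.2), $\rho(H_1)=2\varepsilon$.

## 3. THE CONVERSE OF THE PRINCIPLE AND CONVERGENCE OF THE GJ METHOD

In this section $T$ is an arbitrary complex matrix of order $n$. We first record the sufficient condition. It is the usual small-gain argument for $\mu$ [10], and it contains the convergence criterion (1.1) because $\mu(T)\leqslant\rho(|T|)$.

**THEOREM 3.1.** *For $\Omega>0$,*

$$\rho(T_\Omega)\leqslant\max_i\big(|1-\omega_i|+\omega_i\mu(T)\big). \tag{3.1}$$

*In particular, $T_\Omega$ is convergent if $\mu(T)<1$ and $0<\Omega<2[1+\mu(T)]^{-1}I$.*

*Proof.* Suppose that $T_\Omega y=\lambda y$, where $y\neq0$ and $|\lambda|$ exceeds the right side of (3.1). Put $z_i=\omega_i/(\lambda-1+\omega_i)$. Then $|z_i|\mu(T)<1$ for all $i$, so $\rho(ZT)<1$. But the eigenvalue equation reads $y=ZTy$, a contradiction. ∎

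The results of Section 2 supply the matching lower bound.

**THEOREM 3.2.** *Let $0\leqslant a<b$. Then:*

(i) *There is an $\Omega$ with $aI\leqslant\Omega\leqslant bI$ and*

$$\rho(T_\Omega)\geqslant\frac{b-a}{4}\big(\mu(T)-1\big).$$

(ii) *There is an $\Omega$ whose diagonal entries lie in $\{a,b\}$, apart from at most one entry equal to $(a+b)/2$, with*

$$\rho(T_\Omega)\geqslant\frac{b-a}{44}\big(\mu(T)-1\big).$$

*Proof.* Take $\delta_j=(b-a)/2$ in (2.2). Then $\sum_jz_jH_j=\frac12(b-a)Z(T-I)$, and Theorem 2.3 gives

$$(b-a)\,\mu(I-T)\leqslant4\rho_Q\leqslant44\rho_{V^*}.$$

It remains to show that $\mu(I-T)\geqslant\mu(T)-1$, and we may assume $\mu(T)>1$. Choose a diagonal $Z$ with $|z_i|\leqslant1$ and a vector $y\neq0$ such that $ZTy=\lambda y$ and $|\lambda|=\mu(T)$. Then

$$y=(Z-\lambda I)^{-1}Z\,(I-T)y.$$

The entries of the diagonal matrix $(Z-\lambda I)^{-1}Z$ have modulus at most $1/(\mu(T)-1)$. Hence $1\leqslant\mu(I-T)/(\mu(T)-1)$, as required. ∎

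**COROLLARY 3.2.1.** *If $T_\Omega$ is convergent for all $0<\Omega\leqslant I$, then $\mu(T)\leqslant5$. If it is convergent for all $\Omega$ with diagonal entries in $\{\frac12,\frac34,1\}$, then $\mu(T)<89$.*

*Proof.* For the first statement use (i) with $a=0$, $b=1$, and the continuity of $\rho$. For the second use (ii) with $a=\frac12$, $b=1$. ∎

**REMARK.** Every hypothesis on $T$ that guarantees convergence for all $0<\Omega\leqslant I$ must therefore imply $\mu(T)\leqslant5$, while $\mu(T)<1$ is enough. There is no such converse for $\rho(|T|)$. If $T$ is one half of the unitary Fourier matrix, then $\mu(T)=\frac12$ and $\rho(|T|)=\frac12\sqrt n$.

The matrix of [2, Example 2.1] has $t_{11}=100$, and so $\mu(T)\geqslant100$. For that matrix, every interval $[a,b]$ with $a\geqslant0$ and $b-a>4/99$ contains a divergent choice of parameters.

**EXAMPLE 3.1.** The dependence on $b-a$ in Theorem 3.2 has the right order. Let $0<\delta\leqslant\frac15$ and

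$$T=\frac1{4\delta}\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad\text{so that}\quad \mu(T)=\frac1{2\delta}.$$

We have

$$\operatorname{tr}T_\Omega=2-\omega_1-\omega_2+\frac{\omega_1-\omega_2}{4\delta},\qquad \det T_\Omega=(1-\omega_1)(1-\omega_2)+\frac{\omega_1-\omega_2}{4\delta}.$$

For $(1-\delta)I\leqslant\Omega\leqslant I$, the moduli of these two numbers sum to at most $2\delta+\delta^2+\frac12<1$. Hence $T_\Omega$ is convergent on this box. Theorem 3.2(i) shows that convergence on this box always requires $\mu(T)<1+4/\delta$.

The extrapolation theorem of [1] does have a version for diagonal parameters whose hypothesis involves only finitely many ordinary spectral radii.

**DEFINITION 3.1.** Let $\nu(T)$ be the largest spectral radius of a matrix obtained from a principal submatrix of $T$ by halving at most one row.

**THEOREM 3.3.** *We have*

$$\nu(T)\leqslant\mu(T)\leqslant44\,\nu(T). \tag{3.2}$$

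*Consequently, for $T_\Omega$ to be convergent for all $0<\Omega\leqslant I$, it is sufficient that $\nu(T)<1/44$ and necessary that $\nu(T)\leqslant5$.*

*Proof.* The family $H(x)=\frac12(I+\operatorname{diag}x)T$ has the form (2.1), and for it $\rho_{V^*}=\nu(T)$. The definition of $\mu$ gives the first inequality. Theorem 2.3 gives $\frac12\mu(T)\leqslant22\nu(T)$. The last assertion follows from Theorem 3.1 and Corollary 3.2.1. ∎

**REMARK.** The box in Example 2.1 has unequal sides. We do not know whether the midpoints are needed when all sides are equal. In particular, we do not know whether (3.2) holds, with some absolute constant, when no row is halved.

The test in Theorem 3.2(ii) uses $(n+2)2^{n-1}$ choices of $\Omega$. Exponentially many are unavoidable.

**THEOREM 3.4.** *Let $K\geqslant1$, and let $\mathcal W$ be a set of fewer than $(14K)^{-1}e^{n/(8K^2)}$ diagonal matrices of order $n$ with $0<\Omega\leqslant I$. Then there is a real matrix $T$ with $\mu(T)=K$ such that $T_\Omega$ is convergent for all $\Omega\in\mathcal W$.*

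*Proof.* Let $t_{ij}=K\sigma_j/n$, where the $\sigma_j$ are independent uniform random signs. Since $T$ has rank one, $\rho(ZT)=(K/n)|\sum_j\sigma_jz_j|$, and so $\mu(T)=K$.

Fix $\Omega\in\mathcal W$ and put

$$f_j(\lambda)=\frac{\omega_j}{\lambda-1+\omega_j},\qquad S(\lambda)=\frac Kn\sum_j\sigma_jf_j(\lambda).$$

If $T_\Omega y=\lambda y$ with $y\neq0$ and $|\lambda|\geqslant1$, then $y_j=f_j(\lambda)(K/n)\sum_l\sigma_ly_l$, and therefore $S(\lambda)=1$. The function $S$ is holomorphic for $|\lambda|\geqslant1$, including $\infty$. So $T_\Omega$ is convergent whenever $\operatorname{Re}S<1$ on the unit circle.

Each $f_j$ maps the unit circle bijectively onto a circle in the closed unit disc. Hence $\int_{|\lambda|=1}|f_j'|\,|d\lambda|\leqslant2\pi$. We can therefore divide the unit circle, independently of the signs, into at most $\lceil4\pi K\rceil\leqslant14K$ arcs, on each of which

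$$\frac Kn\sum_j\int|f_j'|\,|d\lambda|\leqslant\frac12.$$

Choose one point on each arc. By Hoeffding's inequality [16], for real $c_j$ and $\tau>0$,

$$\Pr\Big(\sum_j c_j\sigma_j\geqslant\tau\Big)\leqslant\exp\Big(-\frac{\tau^2}{2\sum_j c_j^2}\Big).$$

Thus at each chosen point the event $\operatorname{Re}S\geqslant\frac12$ has probability at most $e^{-n/(8K^2)}$. The sum of these probabilities over all chosen points and all $\Omega\in\mathcal W$ is less than one. For some choice of signs none of the events occurs, and then $\operatorname{Re}S<1$ on the whole circle for every $\Omega\in\mathcal W$. ∎

We end with the GJ method. Let $A=D_A-B_A$, where $D_A=\operatorname{diag}A$ is nonsingular, and let $J_A=D_A^{-1}B_A$. The GJ method with nonsingular diagonal matrix $D$ has iteration matrix $(J_A)_\Omega$, where $\Omega=D^{-1}D_A$ [2, Basic Theorem A].

**THEOREM 3.5.** *Let $\mathcal A$ be a set of complex matrices with nonzero diagonal entries, whose orders need not be bounded. The following conditions are equivalent:*

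(i) $\sup_{A\in\mathcal A}\mu(J_A)<\infty$;

(ii) $\sup_{A\in\mathcal A}\nu(J_A)<\infty$;

(iii) *there is a $c>0$ such that, for every $A\in\mathcal A$, the GJ method for $D_A-cB_A$ converges whenever $0<D^{-1}D_A\leqslant I$;*

(iv) *there is a $c>0$ such that, for every $A\in\mathcal A$, the GJ method for $D_A-cB_A$ converges whenever the diagonal entries of $D^{-1}D_A$ lie in $\{\frac12,\frac34,1\}$.*

*Proof.* Conditions (i) and (ii) are equivalent by (3.2). The Jacobi matrix of $D_A-cB_A$ is $cJ_A$. If (i) holds, choose $c>0$ with $c\sup\mu(J_A)<1$; then Theorem 3.1 gives (iii). Clearly (iii) implies (iv). If (iv) holds, Corollary 3.2.1 gives $\mu(J_A)<89/c$ for all $A\in\mathcal A$, which is (i). ∎

## APPENDIX

*Proof of the Basic Lemma.* We use induction on $d$. For $d=0$ the function $F$ is a nonzero constant, and there is nothing to prove.

Let $d\geqslant1$ and fix $x_1\in[-1,1]$. For $z'=(z_2,\dots,z_d)\in U^{d-1}$ put

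$$\tilde F(z')=\alpha+\beta,\qquad \alpha=\frac{1+x_1}{2}F(1,z'),\quad \beta=\frac{1-x_1}{2}F(-1,z').$$

The interpolant of $F$, with its first variable set to $x_1$, is the interpolant of $\tilde F$. It is therefore enough to show that $\tilde F$ satisfies the hypotheses with the same $U$ and $\eta$. This is clear for $x_1=\pm1$, so let $|x_1|<1$.

We have

$$\frac{F(1,z')}{F(-1,z')}=\exp\int_{-1}^1\frac{\partial_1F}{F}(\xi,z')\,d\xi ,$$

and hence

$$|\arg(\alpha\bar\beta)|<2\eta<\pi. \tag{A.1}$$

In particular $\tilde F(z')\neq0$.

Now fix $j\geqslant2$. The function $v(z_1)=\eta^{-1}(\partial_jF/F)(z_1,z')$ maps $U$ into $\mathbb D$. With $a=v(1)$ and $b=v(-1)$,

$$\frac1\eta\,\frac{\partial_j\tilde F}{\tilde F}(z')=\frac{\alpha a+\beta b}{\alpha+\beta}. \tag{A.2}$$

We must show that this number lies in $\mathbb D$.

Put $c=1-a\bar b$ and $g=\sqrt{(1-|a|^2)(1-|b|^2)}$. Since $|c|^2=|a-b|^2+g^2$, and since admissibility gives $|a-b|\leqslant|c|\cos\eta$, we have

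$$g\geqslant|c|\sin\eta. \tag{A.3}$$

Moreover,

$$\operatorname{Re}c=\tfrac12\big[|a-b|^2+(1-|a|^2)+(1-|b|^2)\big]\geqslant g\geqslant|c|\sin\eta,$$

so $|\arg c|\leqslant\pi/2-\eta$. Together with (A.1) this gives $|\arg(\alpha\bar\beta c)|<\pi/2+\eta$, and therefore

$$\operatorname{Re}(\alpha\bar\beta c)>-|\alpha\beta|\,|c|\sin\eta.$$

By the arithmetic–geometric mean inequality and (A.3),

$$\begin{aligned}|\alpha+\beta|^2-|\alpha a+\beta b|^2&=|\alpha|^2(1-|a|^2)+|\beta|^2(1-|b|^2)+2\operatorname{Re}(\alpha\bar\beta c)\\&>2|\alpha\beta|\,\big(g-|c|\sin\eta\big)\geqslant0 .\end{aligned}$$

By (A.2), $|\partial_j\tilde F/\tilde F|<\eta$ on $U^{d-1}$. This completes the induction. ∎

## REFERENCES

1. A. Hadjidimos and A. Yeyios, The principle of extrapolation in connection with the accelerated overrelaxation method, *Linear Algebra Appl.* 30:115–128 (1980).
2. Wang Xinmin, Generalized extrapolation principle and convergence of some generalized iterative methods, *Linear Algebra Appl.* 185:235–272 (1993).
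3. A. Hadjidimos, On the generalization of the basic iterative methods for the solution of linear systems, *Internat. J. Comput. Math.* 14:355–369 (1983).
4. Wang Xinmin, Convergence theory for the general GAOR type iterative method and the MSOR iterative method applied to H-matrices, *Linear Algebra Appl.* 250:1–19 (1997).
5. A. C. Bartlett, C. V. Hollot, and Huang Lin, Root locations of an entire polytope of polynomials: It suffices to check the edges, *Math. Control Signals Systems* 1:61–71 (1988).
6. B. R. Barmish, M. Fu, and S. Saleh, Stability of a polytope of matrices: Counterexamples, *IEEE Trans. Automat. Control* 33:569–572 (1988).
7. J. D. Cobb and C. L. DeMarco, The minimal dimension of stable faces required to guarantee stability of a matrix polytope, *IEEE Trans. Automat. Control* 34:990–992 (1989).
8. L. A. Zadeh and C. A. Desoer, *Linear System Theory: The State Space Approach*, McGraw-Hill, New York, 1963.
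9. L. Becker, O. Klein, J. Slote, A. Volberg, and H. Zhang, Dimension-free discretizations of the uniform norm by small product sets, *Invent. Math.* 239:469–503 (2025).
10. J. Doyle, Analysis of feedback systems with structured uncertainties, *IEE Proc. D* 129:242–250 (1982).
11. S. M. Rump, Perron–Frobenius theory for complex matrices, *Linear Algebra Appl.* 363:251–273 (2003).
12. J. A. Hempel, The Poincaré metric on the twice punctured plane and the theorems of Landau and Schottky, *J. London Math. Soc. (2)* 20:435–445 (1979).
13. J. A. Jenkins, On explicit bounds in Landau's theorem II, *Canad. J. Math.* 33:559–562 (1981).
14. A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, Cham, 2016.
15. C. Visser, A generalization of Tchebychef's inequality to polynomials in more than one variable, *Indag. Math.* 8:310–311 (1946).
16. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58:13–30 (1963).
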